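\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\tilde P}

\title{Sufficientness through additive scores:\\ measure-valued P\'olya sequences and exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johnson's sufficientness postulate, and its kernel version due to Sariev and Savov, prescribe a running sum from which an event is to be predicted. We study the postulate that leaves this sum unspecified: every event has some real-valued score, and its predictive probability is some function of the sample size and the total score of the past observations. We assume that every event of positive probability eventually occurs. We also impose a regularity condition, which holds, for example, if the functions are monotone or the scores are integer-valued. Under these two assumptions, neither of which can be dropped, an exchangeable sequence on a Polish space satisfies the postulate if and only if it is a balanced measure-valued P\'olya sequence (MVPS) or a mixture of i.i.d.\ sequences from a one-parameter exponential family. We deduce a characterization, by qualitative axioms alone, of balanced exchangeable MVPSs with at least three types. For finitely many colors, all of which eventually appear, we also classify the exchangeable sequences in which only the single colors are required to have integer scores. One further family arises in that case.
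\end{abstract}

\section{Introduction}

Let $(X_n)_{n\geq1}$ be an exchangeable sequence with marginal distribution $\nu$, and write
\[\PP_n(A)=\PP(X_{n+1}\in A\mid X_1,\ldots,X_n).\]
A sufficientness postulate is a judgment about which part of the sample matters for predicting a given event. In the postulate of Johnson \cite{johnson}, $\PP_n(A)$ depends only on $n$ and on the number $N_{n,A}$ of observations in $A$. Apart from degenerate cases, this forces a Dirichlet prior \cite{zabell,fp}. Regazzini \cite{regazzini} and Lo \cite{lo} reach the same prior by assuming that $\PP_n$ is a mixture of $\nu$ and the empirical measure.

Sariev and Savov \cite{ss} allow an observation to count in favor of events that do not contain it. They prove that if
\begin{equation}\label{eq:linear}
\PP_n(A)=(1-a_n)\nu(A)+a_n\cdot\frac1n\sum_{i=1}^nR_{X_i}(A)
\end{equation}
for a probability kernel $R$ and constants $a_n\in(0,1)$, then the process is a measure-valued P\'olya sequence (MVPS). They also look for a postulate that is free of any analytic form, and find one by imposing Johnson's postulate on a given sub-$\sigma$-algebra, along with a conditional independence property. In these results, and in those for other priors \cite{bacallado,walker}, the relevant statistic is named in advance or the prediction is assumed to be linear in it.

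Here we do neither. We ask only that every event $A$ can be predicted from \emph{some} running sum,
\begin{equation}\label{eq:score}
\PP_n(A)=f_{n,A}\Bigl(\frac1n\sum_{i=1}^nt_A(X_i)\Bigr),\qquad n=1,2,\ldots
\end{equation}
The \emph{score} $t_A$ and the \emph{links} $f_{n,A}$ are unknown, and no relation is assumed between the scores of different events. Johnson's postulate is the case $t_A=\one_A$. The rule \eqref{eq:linear} has $t_A(x)=R_x(A)$ and affine links. The case in which one score serves for all events belongs to another tradition, that of the Darmois--Koopman--Pitman theorem \cite{koopman,hipp} and its versions for exchangeable sequences \cite{df,flr}, where a sufficient sum leads to an exponential family.

Our main result, Theorem \ref{thm:main}, shows that there are no other possibilities. Suppose that every event of positive probability eventually occurs, and that a regularity condition prevents the sum from encoding the whole sample in its digits. Then \eqref{eq:score} holds if and only if the process is a balanced MVPS or its directing random measure lies in a one-parameter exponential family. No integrability or smoothness is required of the scores. For monotone links, and for integer scores with arbitrary links, no domination is required either. Thus, outside one-parameter models, the kernel and the linear form in \eqref{eq:linear} are consequences of predicting each event from one sum. The theorem also explains the familiar failure of Johnson's argument for two colors: the Bernoulli laws form an exponential family.

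Two further results follow the same theme. Theorem \ref{thm:pure} characterizes balanced exchangeable MVPSs with at least three types through comparisons of the form ``this sample favors $A$ more than that one''. Unlike \cite[Theorem 3.2]{ss}, its hypotheses mention no counts and no sub-$\sigma$-algebra. Theorem \ref{thm:colors} treats $k$ colors when only the single colors have scores, given by an arbitrary integer matrix. Johnson's postulate corresponds to the identity matrix, and \cite[Proposition 3.1]{ss} to block-diagonal matrices of ones.

The proof in \cite{ss} compares coefficients in \eqref{eq:linear}, which is not possible with unknown links. We instead feed the predictive rule with long samples from tilted laws. In the limit, the additivity of $A\mapsto\PP_n(A)$ becomes a functional equation of Pexider type. It forces either a common score or affine limits for all links. In the first case, a posterior inequality produces the exponential family. In the second, the scores assemble into a Markov operator, and Johnson's postulate holds exactly on its invariant sets.

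Section \ref{sec:model} fixes the notation and the assumptions. Section \ref{sec:results} contains the results and examples, and Section \ref{sec:proofs} the proofs.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

The state space $\XX$ is Polish, with Borel $\sigma$-algebra $\mathcal X$. For a measure $\mu$, we write $\mu(g)=\int g\,d\mu$, $\mu|_D=\mu(\cdot\cap D)$, and $\mu^n$ for the $n$-fold product. Throughout, $(X_n)_{n\geq1}$ is exchangeable, with directing random measure $\tP$, prior $Q$, and posterior $Q_n$, which we regard as a kernel on $\XX^n$. Thus $\PP_n(A)=\int P(A)\,Q_n(dP)$, and $\PP_n(A)\to\tP(A)$ a.s.

We call an event $A\in\mathcal X$ \emph{inert} if $\tP(A)$ is a.s.\ constant, and \emph{active} otherwise. Our first assumption is a form of the common support condition in the Darmois--Koopman--Pitman theorem:
\begin{equation}\label{C}\tag{C}
\PP(X_n\in A\text{ for some }n)=1\quad\text{whenever }\nu(A)>0.
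\end{equation}
Equivalently, $\nu(A)>0$ implies $\tP(A)>0$ a.s. The null set may depend on $A$, so \eqref{C} does not imply domination.

Two classes of processes will appear. The first consists of the sequences with
\begin{equation}\label{eq:mvps}
\PP_n(\cdot)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+n},\qquad R=\nu(\cdot\mid\GG),
\end{equation}
where $0<\theta<\infty$ and $R$ is a regular conditional distribution for $\nu$ given a sub-$\sigma$-algebra $\GG$. These were introduced in \cite{berti}, and by \cite{ss2} they are precisely the balanced exchangeable MVPSs. Their priors are Dirichlet process mixtures whose components have disjoint supports \cite{css}, and $\GG=\mathcal X$ gives the Dirichlet process.

The second class consists of the sequences for which
\begin{equation}\label{eq:exp}
\tP=\lambda_{\tilde\eta}\ \text{ a.s.},\qquad\text{where}\quad\lambda_\eta(dx)=e^{\eta t(x)-\psi(\eta)}\lambda(dx).
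\end{equation}
Here $\lambda$ is a probability measure, $t:\XX\to\RR$ is measurable, $\psi(\eta)=\log\lambda(e^{\eta t})$, and $\tilde\eta$ has an arbitrary distribution on $\{\psi<\infty\}$.

We will use Johnson's theorem in the following form.

\begin{theorem}[Theorem 2.1 and Corollary 2.1 in \cite{zabell}]\label{thm:zabell}
Let $(Y_n)_{n\geq1}$ be exchangeable, but not i.i.d., with values in $\{1,\ldots,m\}$, $m\geq3$, and let every finite string have positive probability. Suppose that the predictive probability of each $j$ depends only on $n$ and on the count $N_{n,j}$. Then it equals $(\theta\,\PP(Y_1=j)+N_{n,j})/(\theta+n)$ for some $\theta\in(0,\infty)$ that does not depend on $n$ or $j$.
\end{theorem}

\subsection{Scores and links}

A \emph{score} is a measurable function $t:\XX\to\RR$. We put $\bar t_n=n^{-1}\sum_{i=1}^nt(X_i)$, and use the same symbol for the corresponding function on $\XX^n$. Let $I_t$ be the interior of the convex hull of the support of $t(X_1)$. A score is called constant if it is $\nu$-a.e.\ constant. Two scores are \emph{equivalent} if $t'=a+bt$ $\nu$-a.e., for some $a$ and some $b\neq0$.

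\emph{Links} are Borel functions $f_n:\RR\to[0,1]$. The pair $(t,(f_n))$ \emph{represents} the event $A$ if $\PP_n(A)=f_n(\bar t_n)$ a.s.\ for all $n\geq1$. The score of an active event cannot be constant.

Let $\omega(f,s,\delta)$ denote the oscillation of $f$ on $(s-\delta,s+\delta)$. We say that the pair $(t,(f_n))$ is \emph{regular} if \emph{at least one} of the following holds.
\begin{itemize}
\item[(R1)] For every compact interval $J\subset I_t$, $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\int_J\omega(f_n,s,\delta)\,ds=0$.
\item[(R2)] The score $t$ is equivalent to an integer-valued score.
\item[(R3)] $\tP\ll\nu$ a.s., and the law of $t(X_1)$ has a non-zero absolutely continuous component.
\end{itemize}
Condition (R1) places no restriction on the score. It holds for monotone links, since the integral is then at most $2\delta$. It also holds for equicontinuous links and for links of uniformly bounded variation. Conditions (R2) and (R3) place no restriction on the links. All three are preserved when we pass to an equivalent score and rescale the links accordingly.

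The postulate that we study is
\begin{equation}\label{S}\tag{S}
\text{every }A\in\mathcal X\text{ is represented by some regular pair.}
\end{equation}
Different events may satisfy different conditions among (R1)--(R3).

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
An exchangeable sequence satisfies \eqref{C} and \eqref{S} if and only if at least one of the following holds:
\begin{itemize}
\item[(a)] it is an MVPS of the form \eqref{eq:mvps};
\item[(b)] its directing random measure lies in a one-parameter exponential family, as in \eqref{eq:exp}.
\end{itemize}
In any regular representation of an active event $A$, the score is then equivalent to $x\mapsto R_x(A)$ in case (a), and to $t$ in case (b).
\end{theorem}

The two cases leave different things to the modeler. In (a), the model may be infinite-dimensional, but the prior is fixed by $(\theta,\nu,\GG)$. In (b), the model is one-dimensional and the prior is arbitrary.

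\begin{remark}
Regularity cannot be omitted. If $\XX$ is finite and the values of $t$ are linearly independent over $\mathbb Q$, then $\bar t_n$ determines all the counts. Every exchangeable sequence then satisfies \eqref{eq:score}.

Nor can \eqref{C} be omitted. On $\XX=\{0,1,2\}$, let $\tP=\delta_2$ with probability $1/2$, and otherwise let $\tP=(1-W)\delta_0+W\delta_1$ with $W$ uniform. The integer score $t(x)=x$ serves for all events, yet neither (a) nor (b) holds.
\end{remark}

\begin{example}[Nonlinear kernel rules]
One might try to reconcile kernel smoothing with exchangeability by making \eqref{eq:linear} nonlinear. Let $\nu$ have full support on $\RR$, and let $t_A(x)$ be the mass that the normal law $N(x,h^2)$ gives to $A$, with $h>0$ fixed. Assume \eqref{C}, and assume \eqref{eq:score} with monotone links. Then the sequence is i.i.d.

Indeed, suppose that it is not. In case (a), there is an active $A\in\GG$. The continuous function $t_A$ would be equivalent to $\one_A$, which is impossible on a connected support. In case (b), some half-line $(-\infty,c]$ is active, and by right-continuity so is a slightly larger one. Their scores would both be equivalent to $t$, but two distinct translates of the normal distribution function are not affinely related.
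\end{example}

\subsection{An ordinal postulate for MVPSs}

We next remove the scores from the hypotheses. By a \emph{version} of the predictive rule we mean symmetric measurable functions $p(A\mid\cdot):\XX^n\to[0,1]$, for $A\in\mathcal X$ and $n\geq1$, such that $\PP_n(A)=p(A\mid X_1,\ldots,X_n)$ a.s. For samples $\mathbf x,\mathbf y$ of equal size, write $\mathbf x\succeq_A\mathbf y$ if $p(A\mid\mathbf x)\geq p(A\mid\mathbf y)$, and $\mathbf x\succ_A\mathbf y$ if the inequality is strict. Juxtaposition denotes concatenation, and $\mathbf x^m$ denotes $m$ copies of $\mathbf x$. Consider the following axioms, the first two being required for all events and samples.
\begin{itemize}
\item[(O1)] \emph{Common evidence does not alter a comparison.} $\mathbf x\succeq_A\mathbf y$ if and only if $\mathbf{xz}\succeq_A\mathbf{yz}$.
\item[(O2)] \emph{Repeated evidence prevails.} If $\mathbf x\succ_A\mathbf y$ and $\mathbf x',\mathbf y'$ have equal size, then $\mathbf x^m\mathbf x'\succeq_A\mathbf y^m\mathbf y'$ for some $m\geq1$.
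\item[(O3)] \emph{One prediction does not settle all others.} There are events $A,B$ such that $\PP_1(A)$ is not a.s.\ constant and $\PP_1(B)$ is not a.s.\ a measurable function of $\PP_1(A)$.
\end{itemize}
Axioms (O1) and (O2) are modeled on those of extensive measurement \cite{krantz}. Related axioms are used in \cite{gs,billot} to derive similarity-based prediction, without exchangeability.

\begin{theorem}\label{thm:pure}
An exchangeable sequence satisfies \eqref{C} and has a version of its predictive rule obeying (O1)--(O3) if and only if it is an MVPS \eqref{eq:mvps} for which $\GG$ contains three disjoint sets of positive $\nu$-measure.
\end{theorem}

Suppose, in addition, that $X_1$ is a.s.\ a measurable function of the measure $\PP_1$. Then $\GG=\mathcal X$ up to null sets, so we obtain a qualitative characterization of the Dirichlet process.

\begin{example}[A lexicographic rule]
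On $\XX=\{1,2,3\}$, take the prior whose density on the simplex is proportional to $p_1+p_2$. It satisfies \eqref{C}, but neither (a) nor (b). Given the counts $n_1,n_2,n_3$,
\[(n+4)\,\PP_n(\{1\})=1+n_1+\frac{1+n_1}{2+n_1+n_2},\qquad(n+4)\,\PP_n(\{3\})=1+n_3,\]
and color $2$ is symmetric to color $1$. Thus $\succeq_{\{1\}}$ is the lexicographic order on $(n_1,-n_2)$. Axioms (O1) and (O3) hold, which shows that (O2) is needed.

Moreover, $\PP_n(\{1\})$ is an increasing function of $n_1-n_2/(n+1)$, and all predictions are functions of $n$ and $(n_1,n_2)$. Hence Theorem \ref{thm:main} fails if the scores may depend on $n$, or if two scores per event are allowed.
\end{example}

\subsection{The $k$-color case}

Let $\XX=\{1,\ldots,k\}$. Johnson's original postulate concerns single colors rather than all events, so we now assume only that
\begin{equation}\label{eq:colors}
\PP_n(\{j\})=f_{n,j}\Bigl(\sum_{i=1}^nt_j(X_i)\Bigr),\qquad j=1,\ldots,k,\quad n\geq1.
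\end{equation}
In urn language, a draw of color $i$ adds $t_j(i)$ balls of color $j$, and the probability of each color is an arbitrary function of $n$ and of its own number of balls.

\begin{theorem}\label{thm:colors}
Let $(X_n)_{n\geq1}$ be an exchangeable sequence in which each of the $k$ colors appears a.s. Then \eqref{eq:colors} holds for some integer-valued $t_1,\ldots,t_k$ and some functions $f_{n,j}$ if and only if (a) holds, or (b) holds with $t$ integer-valued, or
\begin{itemize}
\item[(c)] there are disjoint sets $D_1,\ldots,D_m$, $m\geq2$, each of non-random mass $\tP(D_l)$, such that
\[\tP(\{j\})=q_j\exp\Bigl(\sum_{l=1}^m\xi_l\kappa_l\tau_l(j)\Bigr),\qquad j=1,\ldots,k.\]
Here $q_j>0$ and $\kappa_l\neq0$ are constants, $\tau_l$ is integer-valued and vanishes outside $D_l$, and $\xi_1,\ldots,\xi_m$ are independent Bernoulli variables.
\end{itemize}
\end{theorem}

In case (c), the sampler runs a separate test between two simple hypotheses inside each $D_l$.

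\section{Proofs}\label{sec:proofs}

Condition \eqref{C} is assumed in all the lemmas. We call $P$ \emph{typical} if it lies outside a $Q$-null set, which in each argument collects countably many exceptional sets. Two facts will be used repeatedly.
\begin{itemize}
\item If a property of $(X_1,\ldots,X_n)$ holds a.s., then for typical $P$ it holds $\mu^n$-a.e.\ for every $\mu\ll P$.
\item Given $D\in\mathcal X$ and a measurable $u:\XX\to\RR^d$, the images of $P|_D$ and $\nu|_D$ under $u$ have the same support for typical $P$. To see this, apply \eqref{C} to $D\cap u^{-1}(O)$, with $O$ in a countable base.
\end{itemize}

To each regular pair with a non-constant score we attach one of the conditions (R1)--(R3) that it satisfies. If this is (R2), we normalize $t$ to be integer-valued, in such a way that the differences between the atoms of $t(X_1)$ have greatest common divisor one. We then take $f_n$ to be constant on each interval $[m/n,(m+1)/n)$, $m\in\mathbb Z$.

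Fix a free ultrafilter on $\mathbb N$. The \emph{profile} $\phi$ of the pair is the weak$^*$ limit of $f_n$ in $L^\infty(I_t)$ along this ultrafilter, so $0\leq\phi\leq1$. For an inert event $A$, unless another score is specified, we use $t=0$ and $f_n=\phi=\nu(A)$.

The first lemma says that, after averaging, a regular pair sees the sampling law only through its mean score.

\begin{lemma}\label{lem:average}
Let $(t,(f_n))$ be regular, with $t$ non-constant. Let $D_M\uparrow\XX$ be measurable sets on each of which $t$ is bounded. For all large $M$ and typical $P$, the following holds. Let $J\subset I_t$ be a compact interval, and let $(\mu_s)_{s\in J}$ be probability measures equivalent to $P|_{D_M}$, continuous in total variation, with $\mu_s(t)=s$. Then, for every continuous $w:J\to\RR$,
\[\int_Jw(s)\bigl\{\mu_s^n\bigl(f_n(\bar t_n)\bigr)-f_n(s)\bigr\}\,ds\longrightarrow0.\]
Under (R2) or (R3), the choice of $M$ and $P$ does not depend on the links.
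\end{lemma}

\begin{proof}
The variance $\sigma_s^2$ of $t$ under $\mu_s$ is continuous in $s$, and it is positive for large $M$. Under (R1), Chebyshev's inequality bounds the expression in braces, in absolute value, by $\omega(f_n,s,\delta)+\sigma_s^2/(n\delta^2)$. The claim follows.

Under (R2), the law of $t$ under $\mu_s$ has span one for large $M$. Under (R3), choose a Borel set $H\subset\RR$ on which the law of $t(X_1)$ is non-zero and absolutely continuous. For large $M$ and typical $P$, we have $P\ll\nu$ and $P(D_M\cap t^{-1}(H))>0$. So the law of $t$ under $\mu_s$ has an absolutely continuous component.

We use the local limit theorems of Gnedenko and Prokhorov \cite[Chapter 4]{il}. Standardized sums of i.i.d.\ variables with finite variance converge to the normal law in total variation if the summands have an absolutely continuous component. The same holds for integer summands of span one, after an independent uniform variable on $[0,1)$ is added to the sum. Hence, for each $s$, the quantity $\mu_s^n(f_n(\bar t_n))$ differs by $o(1)$ from the integral of $f_n$ against $N(s,\sigma_s^2/n)$.

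We may assume that $w\geq0$. The density of the measure $\int_Jw(s)N(s,\sigma_s^2/n)\,ds$ converges to $w\one_J$ away from the endpoints of $J$, and hence in $L^1$ by Scheff\'e's lemma. This proves the claim.
\end{proof}

The next bound is in the spirit of the work of Schwartz \cite{schwartz} and Berk \cite{berk} on posterior concentration. It does not need a dominated model.

\begin{lemma}\label{lem:posterior}
Let $g\geq0$ be bounded and measurable, with $\nu(g)>0$. For typical $P$, the following holds. Let $\mu=\rho P$ be a probability measure such that $\log(g/\rho)$ is bounded $\mu$-a.e., and let $c<\exp\mu(\log(g/\rho))$. Then
\[Q_n\bigl(\{P':P'(g)\leq c\}\bigr)\longrightarrow0\qquad\text{in }\mu^n\text{-probability}.\]
\end{lemma}

\begin{proof}
Put $Z_n=\prod_{i=1}^ng(x_i)\int P'(g)^{-n}Q_n(dP')$. Since $\tP(g)>0$ a.s.,
\[\EE\,Z_n(X_1,\ldots,X_n)=\EE\Bigl[\tP(g)^{-n}\prod_{i=1}^ng(X_i)\Bigr]=1.\]
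Therefore $\sum_nn^{-2}P^n(Z_n)<\infty$ for typical $P$. The function $W_n=Z_n/\prod_{i=1}^n\rho(x_i)$ then satisfies $\mu^n(W_n)\leq P^n(Z_n)=O(n^2)$. We may assume that $c>0$, in which case
\[Q_n\bigl(\{P':P'(g)\leq c\}\bigr)\leq W_n\prod_{i=1}^n\frac{c\,\rho(x_i)}{g(x_i)}.\]
By the law of large numbers, the product decays exponentially under $\mu^n$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $A$ be represented by a regular pair with a non-constant score $t$. If the profile agrees a.e.\ with an affine function $\phi$, then $r=\phi(t)$ satisfies $0\leq r\leq1$ $\nu$-a.e.\ and $\tP(A)=\tP(r)$ a.s. In particular, the profile of an active event is not a.e.\ constant.
\end{lemma}

\begin{proof}
The bounds on $r$ hold because $t$ lies $\nu$-a.e.\ in the closure of $I_t$. Fix a typical $P$ and a rational $\epsilon\in(0,1)$. Let $D=\{|t|\leq M\}$, and consider the probability measures proportional to $e^{\beta t}P|_D$, $|\beta|\leq\beta_0$. Index them as $\mu_s=\rho_sP$ by their mean scores $s$, which fill a compact interval $J\subset I_t$. For large $M$ and small $\beta_0>0$, we have $|\log\rho_s|\leq\epsilon^2$ on $D$. Then $P\geq e^{-\epsilon^2}\mu_s$, so $\mu_s$ and $P$ differ by at most $\epsilon$ on every $[0,1]$-valued function.

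Apply Lemma \ref{lem:posterior} to $g=e^{\pm\epsilon\one_A}$, with $\log c=\pm\epsilon\mu_s(A)-2\epsilon^2$. Since $\log P'(g)\leq\pm\epsilon P'(A)+\epsilon^2$, the posterior concentrates under $\mu_s^n$ on $\{P':|P'(A)-\mu_s(A)|\leq3\epsilon\}$. Thus
\[\limsup_{n\to\infty}\bigl|\mu_s^n(f_n(\bar t_n))-\mu_s(A)\bigr|\leq3\epsilon,\qquad s\in J.\]
Average over $J$, and use Lemma \ref{lem:average} and the identity $\phi(s)=\mu_s(r)$. This gives $|P(r)-P(A)|\leq5\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:relation}
Let $A_1,\ldots,A_d$ be events, not necessarily distinct, with regular representations having scores $t_i$ and profiles $\phi_i$. Let $U$ be the relative interior of the convex hull of the support of $(t_1,\ldots,t_d)(X_1)$. If $\sum_ic_i\one_{A_i}=0$, then
\[\sum_{i=1}^dc_i\phi_i(u_i)=0\]
for a.e.\ $u\in U$, with respect to Lebesgue measure on the affine hull of $U$.
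\end{lemma}

\begin{proof}
Let $B\subset U$ be a closed ball of the affine hull, and let $D=\{\max_i|t_i|\leq M\}$. For large $M$ and typical $P$, the ball lies in the relative interior of the convex hull of the support of $(t_1,\ldots,t_d)$ under $P|_D$. This relative interior is the range of the mean value parametrization of the exponential family generated by that vector \cite[Theorem 9.2]{bn}. So there are probability measures $\mu_u\propto e^{\sum_i\beta_it_i}P|_D$, continuous in $u\in B$, with $\mu_u(t_i)=u_i$ for all $i$.

Let $f_{n,i}$ be the links. From $\sum_ic_i\PP_n(A_i)=0$ a.s., we get $\sum_ic_i\,\mu_u^n(f_{n,i}(\bar t_{i,n}))=0$. Integrate this identity against a continuous function $w$ supported in $B$. For each non-constant $t_i$, cut $B$ into parallel segments along which $u_i$ varies, and apply Lemma \ref{lem:average} on each segment. By dominated convergence,
\[\int_Bw(u)\sum_{i=1}^dc_if_{n,i}(u_i)\,du\longrightarrow0.\]
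Taking the limit along the ultrafilter replaces $f_{n,i}$ by $\phi_i$. As $B$ and $w$ are arbitrary, the lemma follows.
\end{proof}

Note that the $i$th coordinate maps $U$ onto $I_{t_i}$ whenever $t_i$ is non-constant.

The last lemma deals with a common score. For lattice or smooth statistics, results of this kind are classical \cite{koopman,hipp,df}. Under (R1), however, distinct samples need never have the same total score, so we use a different argument.

\begin{lemma}\label{lem:common}
If every event has a regular representation with the same non-constant score $t$, then \eqref{eq:exp} holds with this $t$.
\end{lemma}

\begin{proof}
The conditional law of $X_{n+1}$ given the past depends only on $\bar t_n$, and $\bar t_{n+1}$ is a function of $(\bar t_n,X_{n+1})$. So the conditional law of the whole future depends only on $\bar t_n$, and we may take $Q_n$ to be a function of $\bar t_n$.

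Choose a Borel injection $\iota:\XX\to[0,1]$, and identify $x$ with $(\iota(x),t(x))\in[0,1]\times\RR$. Then $t$ is the second coordinate. Fix a large integer $M$, and put $D=\{x\in\XX:|t(x)|\leq M\}$ and $K=[0,1]\times[-M,M]$. Let $\mathcal M$ be the space of subprobability measures on $K$, which is compact and metrizable in the weak topology. Let $\mathcal S\subset\mathcal M$ be the support of the law of $\tP|_D$, and let $I$ be the interior of the convex hull of the support of $t$ under $\nu|_D$.

Let $P$ be typical, let $g\in C(K)$ be strictly positive, and let $s\in I$. We denote by $\mu_s=\mu_s^{P,g}$ the probability measure proportional to $ge^{\beta t}P|_D$, with $\beta$ chosen so that $\mu_s(t)=s$.

\medskip\noindent\textit{Step 1.} For continuous $h:\mathcal M\to[0,1]$, put $H_n=\int h(P'|_D)\,Q_n(dP')$. We claim that, for every compact interval $J\subset I$ and any two families $(\mu_s)$, $(\mu_s')$ of the above form,
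\begin{equation}\label{eq:forget}
\int_J\bigl\{\mu_s^n(H_n)-(\mu_s')^n(H_n)\bigr\}\,ds\longrightarrow0.
\end{equation}
If $t$ satisfies (R2) or (R3), this follows from Lemma \ref{lem:average}, because $H_n$ is a function of $\bar t_n$.

Otherwise, the links $f_{n,B}$ of every event $B$ satisfy (R1). By the Stone--Weierstrass theorem, $h$ is a uniform limit of polynomials in the masses of dyadic rectangles of $K$. It is therefore enough to prove \eqref{eq:forget} for
\[H_n=\int\prod_{j=1}^mP'(B_j)\,Q_n(dP')=\PP(X_{n+1}\in B_1,\ldots,X_{n+m}\in B_m\mid X_1,\ldots,X_n),\]
where the $B_j$ come from a countable family of subsets of $D$. As long as all observations lie in $D$, we have $|\bar t_{n+j}-\bar t_n|\leq2Mm/n$ for $j\leq m$. Take a rational $\delta>2Mm/n$. By successive conditioning, a.s.\ on $D^n$, the value $H_n$ lies between the product of the infima and the product of the suprema of the functions $f_{n+j-1,B_j}$ on $(\bar t_n-\delta,\bar t_n+\delta)$. Chebyshev's inequality gives
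\[\Bigl|\mu_s^n(H_n)-\prod_{j=1}^mf_{n+j-1,B_j}(s)\Bigr|\leq\sum_{j=1}^m\omega(f_{n+j-1,B_j},s,2\delta)+\frac{M^2}{n\delta^2}.\]
The same bound holds for $\mu'_s$, so (R1) yields \eqref{eq:forget}.

\medskip\noindent\textit{Step 2.} Say that $G\in\mathcal M$ \emph{straddles} $s$ if it charges both $\{t<s\}$ and $\{t>s\}$. We show that, for each $s\in I$, there is $F_s\in\mathcal S$ with the following property:
\begin{equation}\label{eq:dominate}
\text{if }G\in\mathcal S\text{ straddles }s,\text{ then }e^{\beta(t-s)}G\leq F_s\text{ for some }\beta\in\RR.
\end{equation}

For strictly positive $g\in C(K)$, put
\[\Gamma(G,g,s)=\inf_{\beta\in\RR}G\bigl(ge^{\beta(t-s)}\bigr).\]
Near a triple at which $G$ straddles $s$, the infimum can be restricted to a fixed compact set of $\beta$. So $\Gamma$ is jointly continuous at such triples. For $G=P|_D$, the infimum is attained at the $\beta$ that defines $\mu_s^{P,g}$. Hence $\rho=d\mu_s^{P,g}/dP$ satisfies
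\begin{equation}\label{eq:gamma}
\exp\mu_s^{P,g}\bigl(\log(g/\rho)\bigr)=\Gamma(P|_D,g,s).
\end{equation}

Fix $s_0\in I$ and $\epsilon>0$. Take finitely many pairs $(P_i,g_i)$, with $P_i$ typical and $g_i$ in a fixed countable dense set of strictly positive continuous functions. Put $\gamma_i=\Gamma(P_i|_D,g_i,s_0)$. Choose a compact interval $J\subset I$ around $s_0$ on which $\Gamma(P_i|_D,g_i,s)>\gamma_i-\epsilon$ for all $i$. Let $h_i:\mathcal M\to[0,1]$ be continuous, equal to one where $G(g_i)\leq\gamma_i-2\epsilon$, and equal to zero where $G(g_i)\geq\gamma_i-\epsilon$.

By \eqref{eq:gamma} and Lemma \ref{lem:posterior}, applied to $g_i\one_D$, the posterior mean of $h_i$ tends to zero under $\int_J(\mu_s^{P_i,g_i})^n\,ds$. By \eqref{eq:forget}, it also tends to zero under $\int_J(\mu_s^{P_1,g_1})^n\,ds$, a measure that does not depend on $i$. The posterior law of $\tP|_D$ is carried by $\mathcal S$, so some $F\in\mathcal S$ has $\sum_ih_i(F)<1$. This $F$ satisfies $F(g_i)\geq\gamma_i-2\epsilon$ for all $i$.

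By compactness of $\mathcal S$, a single $F_{s_0}\in\mathcal S$ works for all the pairs and all $\epsilon$. The measures $P|_D$ with $P$ typical are dense in $\mathcal S$. By the continuity of $\Gamma$,
\[\Gamma(G,g,s_0)\leq F_{s_0}(g)\]
for every $G\in\mathcal S$ that straddles $s_0$ and every strictly positive $g\in C(K)$.

Fix such a $G$, and put $v_g(\beta)=G(ge^{\beta(t-s_0)})-F_{s_0}(g)$. This function is smooth, convex and coercive in $\beta$, and it is linear in $g$. Each set $\{v_g\leq0\}$ is thus a non-empty compact interval. Suppose that two of these intervals, for $g$ and $g'$, were disjoint. At a point strictly between them, $v_g$ and $v_{g'}$ would be positive and have derivatives of opposite signs. Then $v_{ag+bg'}$ would have a positive minimum for suitable $a,b>0$, a contradiction. So the intervals meet pairwise, and hence have a common point $\beta$. This proves \eqref{eq:dominate}.

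\medskip\noindent\textit{Step 3.} We show that $\log(dF_b/dF_a)$ is an affine function of $t$ for all $a<b$ in $I$. Taking $G=P|_D$ in \eqref{eq:dominate}, we see that each $F_s$ straddles every point of $I$. So \eqref{eq:dominate} applies to any two measures $F_s,F_{s'}$ in both directions. They are equivalent, and
\begin{equation}\label{eq:sandwich}
\beta'(t-s')\leq\log\frac{dF_{s'}}{dF_s}\leq\beta(t-s)\qquad F_s\text{-a.e.},
\end{equation}
for some $\beta,\beta'\in\RR$.

Choose $\kappa>0$ with $[a-\kappa,b+\kappa]\subset I$, and let $a\leq s<s'\leq b$ and $\delta=s'-s$. By \eqref{eq:sandwich}, the affine function $y\mapsto\beta(y-s)-\beta'(y-s')$ is non-negative on $I$. Its value at $s$ is $\beta'\delta$. Hence $\beta'\geq0$, and its slope is at most $\beta'\delta/\kappa$ in absolute value. With $C=1+2M/\kappa$, we obtain
\[0\leq\log\frac{dF_{s'}}{dF_s}-\beta'(t-s')\leq C\delta\beta'.\]
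Sum these inequalities over a division of $[a,b]$ into intervals of length $\delta$. For $L=\log(dF_b/dF_a)$, we get constants $B_\delta\geq0$ and $c_\delta$ such that
\[|L-B_\delta t-c_\delta|\leq C\delta B_\delta\qquad F_a\text{-a.e.}\]
The function $L$ is bounded by \eqref{eq:sandwich}, and the essential oscillation of $t$ is at least $2\kappa$. Therefore $B_\delta(\kappa-C\delta)\leq\|L\|_\infty$. The error $C\delta B_\delta$ thus vanishes as $\delta\to0$, and $L$ is affine in $t$.

\medskip\noindent\textit{Step 4.} We now let $M\to\infty$. For typical $P$, take $s=P(t\one_D)/P(D)\in I$, and denote the corresponding $F_s$ by $F^{M,P}$. By \eqref{eq:dominate}, $F^{M,P}\geq e^ZP|_D$, where $Z=\beta(t-s)$ satisfies $P(Z\one_D)=0$. Since $F^{M,P}$ has mass at most one,
\[P\bigl((e^Z-1-Z)\one_D\bigr)\leq1-P(D)\longrightarrow0.\]
So $Z\one_D\to0$ in $P$-probability. Both $P$ and $F^{M,P}$ are bounded below by $\min(e^Z,1)P|_D$, whose mass tends to one. It follows that $F^{M,P}\to P$ in total variation.

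Let $P$ and $P'$ be typical. By Step 3, $F^{M,P'}=e^{\eta_Mt+c_M}F^{M,P}$ for some constants $\eta_M,c_M$. Take disjoint compact intervals $J_1,J_2$ with $\nu(t\in J_i)>0$. The ratio $F^{M,P'}(t\in J_i)/F^{M,P}(t\in J_i)$ has a finite positive limit, and it equals $e^{\eta_My+c_M}$ for some $y\in J_i$. Hence $(\eta_M,c_M)$ is bounded. Passing to a convergent subsequence, we get $P'=e^{\eta t+c}P$, first on sets where $t$ is bounded and then everywhere.

Fixing $\lambda=P$ gives \eqref{eq:exp}. The parameter is a measurable function of $\tP$, because $\eta\mapsto\lambda_\eta$ is an injective Borel map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: \eqref{C} and \eqref{S} imply (a) or (b).} Choose a regular representation for every event $A$, with score $t_A$ and profile $\phi_A$. We first prove the following statement.
\begin{quote}
$(*)$ Let $A,B$ be active events with $B\subset A$ or $B\subset A^c$. If $t_A$ and $t_B$ are not equivalent, then $\phi_A$ is affine.
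\end{quote}
Let $E=A\setminus B$ in the first case and $E=A\cup B$ in the second. By Lemma \ref{lem:relation},
\begin{equation}\label{eq:pexider}
\phi_A(u_1)\mp\phi_B(u_2)=\phi_E(u_3)\qquad\text{for a.e. }u\in U.
\end{equation}
Let $V$ be the linear space parallel to $U$. The coordinates $u_1,u_2$ are linearly independent forms on $V$. Derivatives below are taken in the sense of distributions.

Suppose that $u_3$ is a multiple of $u_1$ on $V$, possibly zero. Differentiating \eqref{eq:pexider} along some $v\in V$ with $v_1=0$ and $v_2=1$ gives $\phi_B'=0$ on $I_{t_B}$. This contradicts Lemma \ref{lem:affine}. So $u_1$ and $u_3$ are linearly independent as well, and there are $v,v'\in V$ with $v_1=v_1'=1$ and $v_2=v_3'=0$. Differentiating \eqref{eq:pexider} along both vectors gives $\phi_A''=0$ on $I_{t_A}$, which proves $(*)$.

\medskip\noindent\textit{Case 1: some active event $A$ has a profile that is not affine.}

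By $(*)$, every active subset of $A$ or of $A^c$ has a score equivalent to $t_A$. Inert events can be represented with the score $t_A$ and constant links. Since $\PP_n(B)=\PP_n(B\cap A)+\PP_n(B\setminus A)$, every event $B$ has a representation with the score $t_A$. This representation is regular. Indeed, either $t_A$ satisfies (R2) or (R3), or both summands satisfy (R1), which is preserved under addition. Lemma \ref{lem:common} now gives (b).

\medskip\noindent\textit{Case 2: all active events have affine profiles.}

Put $r_A=\phi_A(t_A)$ for every event $A$, so that $r_A=\nu(A)$ if $A$ is inert. By Lemma \ref{lem:affine},
\[0\leq r_A\leq1\ \ \nu\text{-a.e.},\qquad\tP(r_A)=\tP(A)\ \text{ a.s.},\qquad\nu(r_A)=\nu(A),\]
and $r_A$ is equivalent to $t_A$ when $A$ is active. For disjoint $A$ and $B$, Lemma \ref{lem:relation} gives an identity between affine functions on $U$, and hence on its closure. It follows that $r_{A\cup B}=r_A+r_B$ $\nu$-a.e.

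Thus $\one_A\mapsto r_A$ extends to a positive linear operator $T$ on $L^1(\nu)$, with $T1=1$ and $\nu(Tg)=\nu(g)$. The map $g\mapsto\tP(g)$ is a contraction from $L^1(\nu)$ to $L^1(\PP)$, so $\tP(Tg)=\tP(g)$ a.s.\ for every $g\in L^1(\nu)$. By the mean ergodic theorem for such Markov operators \cite[Chapter 13]{efhn}, the class $\GG=\{A\in\mathcal X:T\one_A=\one_A\}$ is a $\sigma$-algebra, and the Ces\`aro averages of $T^mg$ converge in $L^1(\nu)$ to $\EE_\nu[g\mid\GG]$. With $R=\nu(\cdot\mid\GG)$, we obtain
\begin{equation}\label{eq:fixed}
\tP(B)=\int_\XX R_x(B)\,\tP(dx)\quad\text{a.s.},\qquad B\in\mathcal X.
\end{equation}

Suppose first that $\GG$ does not contain three disjoint sets of positive measure. If $\GG$ is trivial up to null sets, then $\tP=\nu$. Otherwise it is generated, up to null sets, by a single set $D$, and \eqref{eq:fixed} gives $\tP=W\nu(\cdot\mid D)+(1-W)\nu(\cdot\mid D^c)$. Here $0<W<1$ a.s.\ by \eqref{C}. In both cases (b) holds.

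Otherwise, consider any finite partition of $\XX$ into at least three $\GG$-sets of positive measure. For each cell $B$, the function $r_B=\one_B$ is non-constant. So $B$ is active and $t_B$ is equivalent to $\one_B$. Consequently, $\PP_n(B)$ is a function of $N_{n,B}$ for \emph{every} $n$. The sequence of cell labels is not i.i.d., and all its finite strings have positive probability by \eqref{C}. Theorem \ref{thm:zabell} gives
\[\PP_n(B)=\frac{\theta\nu(B)+N_{n,B}}{\theta+n}\qquad\text{a.s.}\]
Passing to common refinements shows that $\theta$ does not depend on the partition and that the formula holds for all $B\in\GG$. It extends to bounded $\GG$-measurable functions. By \eqref{eq:fixed}, $\PP_n(B)=\int R_x(B)\,\PP_n(dx)$ a.s.\ for every $B\in\mathcal X$. This yields \eqref{eq:mvps}, so (a) holds.

\medskip\noindent\textit{Step 2: the converse.} In case (a), the score $x\mapsto R_x(A)$ represents $A$ with monotone links. Moreover, $\PP_n(A)\geq\theta\nu(A)/(\theta+n)$, so \eqref{C} follows from the conditional Borel--Cantelli lemma.

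In case (b), all the $\lambda_\eta$ are equivalent to $\nu$, so \eqref{C} holds. We may assume that $t$ is non-constant. Let $\pi$ be the law of $\tilde\eta$. By Bayes' formula, $A$ is represented by $t$ and
\[f_n(s)=\int\lambda_\eta(A)\,\pi_{n,s}(d\eta),\qquad\pi_{n,s}(d\eta)\propto e^{n(\eta s-\psi(\eta))}\pi(d\eta),\]
where we put $f_n(s)=0$ if the normalizing constant is infinite. We verify (R1).

For $s\in I_t$, the function $\eta s-\psi(\eta)$ is upper semicontinuous, is continuous on $\{\psi<\infty\}$, and tends to $-\infty$ as $|\eta|\to\infty$. Its maximum $\Lambda(s)$ over the support of $\pi$ is convex in $s$, and every maximizer is a subgradient of $\Lambda$. Outside a countable set of $s$, the maximizer is therefore unique and equals $\Lambda'(s)$. At such points, $\pi_{n,s}$ converges weakly to $\delta_{\Lambda'(s)}$ by Laplace's method.

The laws $\pi_{n,s}$ are stochastically increasing in $s$, and $\Lambda'$ is continuous on its domain. So $\pi_{n,s_n}$ has the same limit whenever $s_n\to s$. The map $\eta\mapsto\lambda_\eta(A)$ is continuous on $\{\psi<\infty\}$ by Scheff\'e's lemma. Hence $\lim_{\delta\downarrow0}\limsup_n\omega(f_n,s,\delta)=0$ for all but countably many $s\in I_t$. The reverse Fatou lemma and dominated convergence give (R1).

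\medskip\noindent\textit{Step 3: uniqueness of the scores.} Suppose that an active event has two regular representations with inequivalent scores. By Lemma \ref{lem:relation}, their profiles satisfy $\phi_1(u_1)=\phi_2(u_2)$ a.e.\ on $U$, which is now open in $\RR^2$. Then $\phi_1$ is a.e.\ constant, contrary to Lemma \ref{lem:affine}. So every regular score is equivalent to the one found in Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
Assume \eqref{C} and (O1)--(O3), and fix $A$. Let $\mathcal Z$ be the group of finite formal integer combinations of points of $\XX$ whose coefficients sum to zero. Each element is a difference $\mathbf x-\mathbf y$ of two samples of equal size. Call it non-negative if $\mathbf x\succeq_A\mathbf y$.

This does not depend on the choice of the samples. Indeed, if $\mathbf x-\mathbf y=\mathbf x'-\mathbf y'$, then $\mathbf{xy}'$ is a permutation of $\mathbf x'\mathbf y$, and we compare both with $\mathbf{yy}'$ using (O1). Sums of non-negative elements are non-negative, since $\mathbf x\succeq_A\mathbf y$ and $\mathbf x'\succeq_A\mathbf y'$ imply $\mathbf{xx}'\succeq_A\mathbf{yx}'\succeq_A\mathbf{yy}'$. After factoring out ties, we obtain a totally ordered abelian group, which is Archimedean by (O2).

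By H\"older's theorem \cite[Chapter 2]{krantz}, every such group embeds in $\RR$ as an ordered group. So there is a homomorphism $\tau:\mathcal Z\to\RR$ such that $\mathbf x\succeq_A\mathbf y$ if and only if $\tau(\mathbf x-\mathbf y)\geq0$. Put $t_A(x)=\tau(x-x_0)$ for a fixed point $x_0$. If $\tau\neq0$, we can choose $x_0$ and scale $\tau$ so that $t_A(x_1)=1$ for some $x_1$. For integers $a$ and $b>0$, the inequality $t_A(x)\geq a/b$ then says that $b(x-x_0)-a(x_1-x_0)$ is non-negative. This is a comparison of two measurable functions of $x$, so $t_A$ is measurable.

For each $n$, the value $p(A\mid\mathbf x)$ is a strictly increasing function of the mean score of $\mathbf x$. We extend this function monotonically to $\RR$. Thus \eqref{S} holds, and Theorem \ref{thm:main} applies.

Let $A,B$ be as in (O3), so that $A$ is active. In case (b), $t_A$ is equivalent to $t$. Then $\PP_1(A)$ determines $t(X_1)$ through a monotone map, and hence determines $\PP_1(B)$, contrary to (O3). So (a) holds. If $\GG$ did not contain three disjoint sets of positive measure, the random measure $\PP_1$ would take at most two values, again contrary to (O3).

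Conversely, the version \eqref{eq:mvps} orders samples by $\sum_iR_{x_i}(A)$, so it satisfies (O1) and (O2). Condition \eqref{C} holds by Theorem \ref{thm:main}. Finally, $\PP_1(A)=(\theta\nu(A)+\one_A(X_1))/(\theta+1)$ a.s.\ for $A\in\GG$, so any two of the three disjoint sets satisfy (O3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:colors}]
In each of the three cases, \eqref{eq:colors} holds. In case (a), take for $t_j$ the indicator of the atom of $\GG$ that contains $j$. In case (b), take $t_j=t$. In case (c), the $\xi_l$ remain independent a posteriori, and we take $t_j=\tau_l$ for $j\in D_l$ and $t_j=0$ for the other colors. We now assume \eqref{eq:colors}.

\medskip\noindent\textit{Step 1.} Let $\mathcal S$ be the support of the prior in the closed simplex. By assumption, $\tP$ lies a.s.\ in the open simplex. The function
\[\Lambda(w)=\max_{p\in\mathcal S}\sum_{j=1}^kw_j\log p_j,\qquad w\in(0,\infty)^k,\]
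is finite, convex and positively homogeneous. Wherever it is differentiable, the maximizer $\hat p(w)$ is unique and $\partial_j\Lambda=\log\hat p_j$. Write $|w|=\sum_iw_i$. At such a point, Laplace's method shows that the predictive distribution tends to $\hat p(w)$ along any sequence of samples whose frequencies tend to $w/|w|$.

If $w$ tends to a point $p\in\mathcal S$ of the open simplex, then $\hat p(w)\to p$, because the Kullback--Leibler divergence of $w/|w|$ from $\hat p(w)$ is at most its divergence from $p$. Consequently,
\begin{equation}\label{eq:closed}
\text{a closed set that contains }\hat p(w)\text{ for a.e.\ }w\text{ contains }\tP\text{ a.s.}
\end{equation}

Put $s_j(w)=\sum_iw_it_j(i)/|w|$. Let $w,w'$ be points of differentiability with $|w|=|w'|=1$ and $s_j(w)=s_j(w')$. The linear space $\{z:\sum_iz_i=\sum_iz_it_j(i)=0\}$ contains $w'-w$ and is spanned by integer vectors. So there are two sequences of samples, of equal sizes and equal total $t_j$-scores, whose frequencies tend to $w$ and $w'$. By \eqref{eq:colors}, $\hat p_j(w)=\hat p_j(w')$.

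Thus $\partial_j\Lambda=\ell_j(s_j)$ a.e., for a locally bounded measurable function $\ell_j$. If the color $j$ is inert, then $\ell_j$ is constant. If it is active, the distribution $\ell_j'$ on $I_{t_j}$ is non-zero by \eqref{eq:closed}. The symmetry of the second distributional derivatives of $\Lambda$ gives
\begin{equation}\label{eq:hessian}
\bigl(s_j-t_j(i)\bigr)\ell_j'(s_j)=\bigl(s_i-t_i(j)\bigr)\ell_i'(s_i),
\end{equation}
where a side that belongs to an inert color is zero.

\medskip\noindent\textit{Step 2.} Group the active colors into classes $D_1,\ldots,D_m$ according to the equivalence of their scores. Use one integer score $\tau_l$ for all the colors in $D_l$. If $m=0$, the sequence is i.i.d. If $m=1$, every event is represented with the score $\tau_1$, and Lemma \ref{lem:common} gives (b). Assume that $m\geq2$.

Let $j\in D_l$ and $i\notin D_l$. Either $i$ is inert, or $s_i$ and $s_j$ can be varied independently. In both cases, \eqref{eq:hessian} shows that $(s-\tau_l(i))\ell_j'(s)$ is a constant on $I_{\tau_l}$. If $\tau_l$ took two values outside $D_l$, subtracting the two identities would show that $\ell_j'$ is constant, and then zero. So $\tau_l$ is constant outside $D_l$, and we may assume that it vanishes there.

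It follows that $s\ell_j'(s)=c_j$ for every active $j$. By \eqref{eq:hessian}, $c_i=c_j$ for colors in different classes, so all the $c_j$ have a common value $c$. Moreover, $c=0$ if there is an inert color. Within a class, \eqref{eq:hessian} reduces to
\begin{equation}\label{eq:within}
\tau_l(i)\,\ell_j'=\tau_l(j)\,\ell_i',\qquad i,j\in D_l.
\end{equation}

\noindent\textit{Case 1: $c\neq0$.}

The classes then form a partition of $\XX$. Multiplying \eqref{eq:within} by $s$ shows that $\tau_l$ is a non-zero multiple of $\one_{D_l}$. Since $\one_D$ and $\one_{D^c}$ are equivalent, $m\geq3$. By \eqref{eq:within}, $\ell_i-\ell_j$ is constant within each class. So $\tP(\cdot\mid D_l)$ is non-random by \eqref{eq:closed}, and it equals $\nu(\cdot\mid D_l)$. In particular, each $D_l$ is active. Since $\PP_n(D_l)$ is a function of $N_{n,D_l}$, Theorem \ref{thm:zabell} applies to the class labels. This gives \eqref{eq:mvps} with $\GG=\sigma(D_1,\ldots,D_m)$.

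\medskip\noindent\textit{Case 2: $c=0$.}

Now $0\in I_{\tau_l}$, and $\ell_j'$ is a non-zero multiple of $\delta_0$ for each $j\in D_l$. By \eqref{eq:within}, $\ell_j'=\kappa_l\tau_l(j)\delta_0$ for some $\kappa_l\neq0$. Hence there are constants $q_j>0$ such that, for a.e.\ $w$,
\[\hat p_j(w)=q_j\exp\Bigl(\sum_{l=1}^m\xi_l(w)\kappa_l\tau_l(j)\Bigr),\qquad\xi_l(w)=\one\Bigl\{\sum_iw_i\tau_l(i)>0\Bigr\}.\]
The $\tau_l$ have disjoint supports and each takes both signs, so all $2^m$ values of $\xi(w)$ occur on open sets. By \eqref{eq:closed}, $\mathcal S$ consists exactly of the corresponding $2^m$ probability vectors. Thus $\tP$ has the form in (c), for a random vector $\xi$ with full support in $\{0,1\}^m$. Changing $\xi_l$ affects only the colors in $D_l$, so $\tP(D_l)$ is non-random.

It remains to prove independence. The posterior law of $\xi$ is its prior law tilted by $\exp(\sum_l\xi_l\kappa_l\sum_{i=1}^n\tau_l(X_i))$. Fix $l$, and fix a value $\zeta$ of $(\xi_{l'})_{l'\neq l}$. From each other class $D_{l'}$, choose a color at which $\kappa_{l'}\tau_{l'}$ is positive if $\zeta_{l'}=1$ and negative if $\zeta_{l'}=0$. The sample made of $N$ copies of each chosen color has size $N(m-1)$ and total $\tau_l$-score zero. By \eqref{eq:colors}, the posterior probability of $\{\xi_l=1\}$ given this sample does not depend on $\zeta$. As $N\to\infty$, it converges to $\PP(\xi_l=1\mid(\xi_{l'})_{l'\neq l}=\zeta)$. So each $\xi_l$ is independent of the others, and (c) holds.
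\end{proof}

\end{document}
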